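\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\def\R{\mathbb{R}}
\def\bs{\boldsymbol}
\def\z{{\bf z}}
\def\x{{\bf x}}
\def\X{{\bf X}}
\def\E{{\rm E}}
\newcommand{\indicator}[1]{{\bf 1}_{\left[ {#1} \right]}}
\newtheorem{theorem}{Theorem}

\title{A short proof of consistency for the quantile-based classifier with variable-wise parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variable-wise quantile classifier fits a percentage and a scale to each variable, and a location to each variable in each class. Berrettini, Hennig and Viroli showed that these estimates are strongly consistent if first moments exist and the population criterion has a unique minimiser. This note gives a short proof under the same assumptions. Apart from its penalty, the criterion is a weighted sum of nonnegative monotone functions of one real variable. Rounding their arguments to rational numbers identifies every accumulation point of the estimates, including possible ones at infinity. The only limit theorems used are the ordinary strong law of large numbers and the monotone convergence theorem.
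\end{abstract}

\section{Introduction}

A quantile-based classifier compares a new observation with quantiles of each class, one variable at a time. In the method of \cite{HV2016}, one percentage determines the quantiles of all variables. \cite{BHV} gave each variable its own percentage and scale, fitted by a criterion derived from the asymmetric Laplace likelihood; see \cite{Bera} for a related estimator in regression. Their main theoretical result, Theorem 1, states that the fitted parameters converge almost surely (a.s.) to the minimiser of the population criterion.

Their proof (we refer to the arXiv version) adapts the argument of \cite{quclust} for quantile-based clustering, which builds on \cite{Pollard}. It has four stages. A bound on the optimal value keeps the scales away from 0 and the percentages away from 0 and 1. The locations are then identified with sample quantiles and bounded through a uniform convergence theorem of \cite{Mas82}. On the resulting compact set, an integrable envelope is constructed and a uniform law of large numbers is invoked \citep[Example 19.8]{vdV}. Finally, continuity of the population criterion gives convergence of the minimisers. We know of no other proof of this theorem in the literature.

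The proof given here needs no preliminary bounds on the estimates, no facts about sample quantiles, no envelope and no uniform convergence. It rests on splitting the quantile discrepancy into its parts on the two sides of the location. Each part is monotone in the location, so a single comparison at a rational point bounds it from below, wherever the estimates may go. A lower bound is all that consistency requires.

The general ideas behind this are classical. Proving consistency from a one-sided bound is due to \cite{Wald}, and doing so on a compactified parameter space goes back at least to \cite{KW}; see \citet[Section 5.2.1]{vdV}, \cite{CC} and \cite{BSS} for later treatments. The sequential form of the bound is one half of epi-convergence \citep{Hess}. Comparison at fixed points by monotonicity is familiar from the proof of the Glivenko--Cantelli theorem, and is a simple case of one-sided bracketing \citep{Dudley}. None of the results in these works is used. The contribution of this note is the observation that, for the present criterion, monotonicity in one real variable also does the work of the local infima and finite coverings in Wald's method.

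Section \ref{squan} defines the classifier and the estimator. Section \ref{scons} states and proves the theorem. Section \ref{sconc} records some further consequences of the proof.

\section{The quantile classifier}\label{squan}

The training data are $(\X_1,C_1),\ldots,(\X_n,C_n)$, where $\X_i=(X_{i1},\ldots,X_{ip})\in\R^p$ has class label $C_i\in\{1,\ldots,K\}$. Throughout, $j$ runs over the $p$ variables and $k$ over the $K$ classes. Write $(u)^+=\max(u,0)$ and $(u)^-=\max(-u,0)$. For a percentage $\theta$, the quantile discrepancy between the $j$th component of $\z\in\R^p$ and a location $\xi$ is
\begin{equation}\label{e:phi}
\begin{split}
\Phi_j(\z,\theta,\xi)&=\left(\theta+(1-2\theta)\indicator{z_j\le\xi}\right)|z_j-\xi|\\
&=\theta\,(z_j-\xi)^+ + (1-\theta)\,(z_j-\xi)^-.
\end{split}
\end{equation}
The parameter $\eta=(\bs\lambda,\bs\theta,\bs\xi)$ collects scales $\lambda_j$, percentages $\theta_j$ and locations $\xi_{kj}$. As in \cite{BHV}, a constant $0<\lambda^+<\infty$ is fixed, and $\eta$ ranges over
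\[
S=(0,\lambda^+]^p\times(0,1)^p\times\R^{Kp}.
\]
The estimator $T_n$, with components $\lambda_{jn}$, $\theta_{jn}$ and $\xi_{kjn}$, is any minimiser over $S$ of
\[
V_n(\eta)=\frac1n\sum_{i=1}^n\sum_{j}\lambda_j\Phi_j(\X_i,\theta_j,\xi_{C_ij})-\sum_{j}\log\left[\lambda_j\theta_j(1-\theta_j)\right].
\]
A new observation $\z$ is assigned to a class $k$ with the smallest value of $\sum_j\lambda_{jn}\Phi_j(\z,\theta_{jn},\xi_{kjn})$. The method owes its name to the fact, not needed below, that $\xi_{kjn}$ is a sample $\theta_{jn}$-quantile of variable $j$ in class $k$.

\section{Consistency}\label{scons}

Let $(\X,C)$ have distribution $Q$, with class probabilities $\pi_k$ and within-class distributions $Q_k$. The population criterion is
\[
V(\eta)=\E\sum_{j}\lambda_j\Phi_j(\X,\theta_j,\xi_{Cj})-\sum_{j}\log\left[\lambda_j\theta_j(1-\theta_j)\right].
\]
The assumptions are those of \cite{BHV}:
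\begin{description}
\item[A1] $\int\|\x\|_1\,dQ_k(\x)$ is finite for every $k$.
\item[A2] $V$ has exactly one minimiser over $S$, denoted by $T(Q)$.
\end{description}
By A1, $V$ is finite on $S$. By A2, every $\pi_k$ is positive, since otherwise $V$ would not depend on the locations of class $k$.

\begin{theorem}[\citealp{BHV}]\label{tcons}
Let the pairs $(\X_i,C_i)$, $i\ge1$, be independent with distribution $Q$. Under A1 and A2, $T_n$ converges a.s.\ to $T(Q)$ as $n\to\infty$.
\end{theorem}

\noindent{\bf Proof:}
The estimates lie in the compact metrisable space
\[
\bar S=[0,\lambda^+]^p\times[0,1]^p\times[-\infty,\infty]^{Kp},
\]
so it suffices to show that, a.s., their only accumulation point in $\bar S$ is $T(Q)$.

Adopt the conventions $0\cdot\infty=0$ and $-\log0=\infty$. For $t\in[-\infty,\infty]$ put
\[
D^\pm_{kj}(t)=\E\left\{\indicator{C=k}(X_j-t)^\pm\right\},\qquad
D^\pm_{kjn}(t)=\frac1n\sum_{i=1}^n\indicator{C_i=k}(X_{ij}-t)^\pm .
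\]
By (\ref{e:phi}),
\begin{equation}\label{e:split}
\begin{split}
V(\eta)={}&\sum_{k,j}\left\{\lambda_j\theta_j\,D^+_{kj}(\xi_{kj})+\lambda_j(1-\theta_j)\,D^-_{kj}(\xi_{kj})\right\}\\
&-\sum_j\log\left[\lambda_j\theta_j(1-\theta_j)\right],
\end{split}
\end{equation}
and the same formula with $D^\pm_{kjn}$ gives $V_n$. Use (\ref{e:split}) to define $V$ on all of $\bar S$; no term equals $-\infty$, because $\lambda^+<\infty$. Outside $S$ we have $V=\infty$. Indeed, either some $\lambda_j\theta_j(1-\theta_j)$ vanishes, or all the weights $\lambda_j\theta_j$ and $\lambda_j(1-\theta_j)$ are positive and some $\xi_{kj}$ is infinite; and $D^+_{kj}(-\infty)=D^-_{kj}(\infty)=\infty$ since $\pi_k>0$. Hence $T(Q)$ is the only minimiser of $V$ over $\bar S$.

By A1 and countably many applications of the strong law of large numbers, a.s.
\begin{equation}\label{e:slln}
V_n(T(Q))\to V(T(Q)),\qquad D^\pm_{kjn}(r)\to D^\pm_{kj}(r)\quad\mbox{for all $k$, $j$ and $r\in\mathbb{Q}$.}
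\end{equation}
Fix such an outcome, and let $T_n\to\eta=(\bs\lambda,\bs\theta,\bs\xi)\in\bar S$ along a subsequence, to which all limits in $n$ now refer. For a rational $r>\xi_{kj}$, eventually $\xi_{kjn}<r$. As $D^+_{kjn}$ is nonincreasing,
\[
\liminf D^+_{kjn}(\xi_{kjn})\ \ge\ \lim D^+_{kjn}(r)\ =\ D^+_{kj}(r).
\]
Letting $r\downarrow\xi_{kj}$, monotone convergence gives the ``$+$'' case of
\begin{equation}\label{e:lower}
\liminf D^\pm_{kjn}(\xi_{kjn})\ \ge\ D^\pm_{kj}(\xi_{kj}).
\end{equation}
(If $\xi_{kj}=\infty$ there is no such $r$, but then $D^+_{kj}(\xi_{kj})=0$.) The ``$-$'' case is symmetric, with $r\uparrow\xi_{kj}$.

Now compare $V_n(T_n)$ with (\ref{e:split}) term by term. The penalty terms converge in $(-\infty,\infty]$ to their values at $\eta$. The weights converge too, and (\ref{e:lower}) survives multiplication by them, also when a limiting weight is 0, because the products are nonnegative. Summing, and using that $T_n$ minimises $V_n$,
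\begin{equation}\label{e:chain}
V(\eta)\ \le\ \liminf V_n(T_n)\ \le\ \lim V_n(T(Q))\ =\ V(T(Q)).
\end{equation}
Therefore $\eta=T(Q)$. \hfill$\Box$

\medskip
The theorem presupposes that $T_n$ exists, and the same argument shows that it always does. Fix the sample, and take a minimising sequence for $V_n$ in $S$ that converges to some $\eta\in\bar S$. The first inequality in (\ref{e:chain}), derived with the fixed functions $D^\pm_{kjn}$ in place of both $D^\pm_{kj}$ and their approximations, gives $V_n(\eta)\le\inf_S V_n<\infty$. So at $\eta$ all weights are positive, and the locations of all observed classes are finite. The locations of unobserved classes do not enter $V_n$, and setting them to 0 yields a minimiser in $S$.

\section{Conclusion}\label{sconc}

Consistency of the variable-wise quantile classifier follows from the decomposition (\ref{e:split}) and the strong law at countably many fixed points. Since everything after (\ref{e:slln}) is deterministic, three extensions need no further argument.

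First, independence is used only to obtain (\ref{e:slln}). The theorem holds for every sampling scheme under which these averages converge a.s. By Birkhoff's ergodic theorem, this includes stationary ergodic sequences with marginal distribution $Q$.

Second, exact minimisation is used only in the middle inequality of (\ref{e:chain}). It is enough that $T_n\in S$ satisfies $V_n(T_n)\le\inf_SV_n+o(1)$ a.s. Like the original theorem, this makes no claim about a merely local optimum returned by a greedy algorithm.

Third, suppose that all $\pi_k$ are positive and that $V$ has several minimisers in $S$. Taking any one of them as $T(Q)$ in (\ref{e:slln}) and (\ref{e:chain}) shows that, a.s., every accumulation point of $T_n$ lies in $S$ and minimises $V$. Every component on which all the minimisers agree is therefore still estimated consistently.

\begin{thebibliography}{99}

\bibitem[Bera et~al.(2016)]{Bera}
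Bera, A.~K., A.~F. Galvao, G.~Montes-Rojas, and S.~Y. Park (2016).
Asymmetric Laplace regression: maximum likelihood, maximum entropy and quantile regression.
{\em Journal of Econometric Methods\/} 5, 79--101.

\bibitem[Berrettini et~al.(2025)]{BHV}
Berrettini, M., C.~Hennig, and C.~Viroli (2025).
The quantile-based classifier with variable-wise parameters.
{\em Canadian Journal of Statistics\/} 53(2), e11837. arXiv:2404.13589.

\bibitem[B\"ucher et~al.(2025)]{BSS}
B\"ucher, A., J.~Segers, and T.~Staud (2025).
Consistency of M-estimators for non-identically distributed data: the case of fixed-design distributional regression.
arXiv:2511.11067.

\bibitem[Chafa\"{\i} and Concordet(2007)]{CC}
Chafa\"{\i}, D. and D.~Concordet (2007).
On the strong consistency of asymptotic M-estimators.
{\em Journal of Statistical Planning and Inference\/} 137, 2774--2783.

\bibitem[Dudley(1998)]{Dudley}
Dudley, R.~M. (1998).
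Consistency of M-estimators and one-sided bracketing.
In {\em High Dimensional Probability}, Progress in Probability 43, pp.\ 33--58. Birkh\"auser.

\bibitem[Hennig and Viroli(2016)]{HV2016}
Hennig, C. and C.~Viroli (2016).
Quantile-based classifiers.
{\em Biometrika\/} 103(2), 435--446.

\bibitem[Hennig et~al.(2019)]{quclust}
Hennig, C., C.~Viroli, and L.~Anderlucci (2019).
Quantile-based clustering.
{\em Electronic Journal of Statistics\/} 13(2), 4849--4883.

\bibitem[Hess(1996)]{Hess}
Hess, C. (1996).
Epi-convergence of sequences of normal integrands and strong consistency of the maximum likelihood estimator.
{\em Annals of Statistics\/} 24(3), 1298--1315.

\bibitem[Kiefer and Wolfowitz(1956)]{KW}
Kiefer, J. and J.~Wolfowitz (1956).
Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters.
{\em Annals of Mathematical Statistics\/} 27, 887--906.

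\bibitem[Mason(1982)]{Mas82}
Mason, D.~M. (1982).
Some characterizations of almost sure bounds for weighted multidimensional empirical distributions and a Glivenko--Cantelli theorem for sample quantiles.
{\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete\/} 59, 505--513.

\bibitem[Pollard(1981)]{Pollard}
Pollard, D. (1981).
Strong consistency of $k$-means clustering.
{\em Annals of Statistics\/} 9(1), 135--140.

\bibitem[van~der Vaart(1998)]{vdV}
van~der Vaart, A.~W. (1998).
{\em Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wald(1949)]{Wald}
Wald, A. (1949).
Note on the consistency of the maximum likelihood estimate.
{\em Annals of Mathematical Statistics\/} 20, 595--601.

\end{thebibliography}

\end{document}
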